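# Learning partially associative loops and groupoids with linearly many queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(G,\cdot)$ be a quasigroup of order $n$ in which a $\delta$ fraction of the triples are associative. We prove that, for each fixed $\varepsilon>0$, a randomized $O(n)$-query algorithm recovers an expected $\delta-\varepsilon$ fraction of the Cayley table. The result extends to all finite groupoids when triples are counted within a cancellative part of the table, and to every balanced law that does not follow from commutativity. Linearly many queries are necessary. Moreover, for each integer $k\ge2$, an $o(n^2)$-query algorithm recovers at most an expected $1/k+o(1)$ fraction of some Abelian loop with $\delta\ge 1/k-o(1)$. The $O(n)$ bound concerns queries only. For quasigroups we obtain the same fraction in polynomial time with $O(n\log n)$ queries, also for the Bol, Moufang and self-distributive laws. For the left Bol law the logarithmic factor is necessary.

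**Keywords:** Query complexity; Loop; Quasigroup; Partial associativity; Balanced law

## 1. Introduction

Zumbrägel et al. [12] ask how many products must be looked up to determine a hidden operation on $n$ elements, and show that $n$ suffice for Abelian groups. Balister et al. [2] obtain $(1+o(1))n$ for all groups. In the other direction, Chang [4] proves that $o(n^2)$ queries can recover only an expected $o(1)$ fraction of the table of some Abelian loop, and likewise of some commutative monoid. His purpose is to identify the axioms that make a table learnable. In his examples, the loops lack associativity and the monoids lack cancellation.

These results treat an axiom as either present or absent. We ask how much of a table can be learned when the axioms hold only occasionally, say for 1% of the triples. The answer is that the probability of associativity is itself a recoverable fraction, and that recovering it costs only a constant factor more than learning a group.

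More precisely, if a $\delta$ fraction of the triples of a quasigroup are associative, then $O(n/\varepsilon^6)$ queries recover an expected $\delta-\varepsilon$ fraction of its table (Theorem 12). The algorithm is not told $\delta$. It works for every finite groupoid if we count the associative triples within a cancellative part of the table, and it is not told this part either. Associativity can be replaced by any balanced law that does not follow from commutativity. The remaining balanced laws hold in Chang's loops, so this classifies the balanced laws completely.

The number of queries is optimal up to a factor depending on $\varepsilon$ (Theorem 17). The fraction is optimal at $\delta=1/k$ for every integer $k\ge2$, where exceeding it by a constant takes $\Omega(n^2)$ queries (Theorem 16). Theorem 12 uses the minimax theorem and gives no useful time bound. For quasigroups, a second algorithm reaches the same fraction in polynomial time with $O(\varepsilon^{-2}n\log n)$ queries (Theorem 15). It also handles the Bol, Moufang and self-distributive laws, and its logarithmic factor is necessary for the left Bol law (Theorem 18). We do not determine the best fraction for other values of $\delta$.

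The closest work on partial associativity is that of Gowers and Long [5]. They show that a cancellative partial operation with $\delta n^3$ associative triples has a dense part that is approximated by multiplication in a metric group. Their theorem gives no query bound. For $\delta$ near 1, a result of Levi discussed in [5] gives agreement with a true group on most of the table. For small $\delta$, Green [6] proves that no dense part need come from a group. Hence our problem cannot be solved by locating a hidden group table and applying [2] or [12].

Algorithms for groups deduce products from long chains of applications of the associative law. Such chains are unreliable when a single application usually fails. We instead read a few rows completely, about twice as many columns sparsely, about twice as many rows again more sparsely, and so on. We then show that the conditional expectations of these rows and columns remain almost as associative as the table itself. The losses at successive levels form a geometric series, as do the costs.

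Several ingredients have precedents. Reducing balanced laws to an associative law with four operations follows the classical theory of Belousov [3]. Taking a random number of observations to stabilize conditional expectations is an idea used in [8,9]. The second algorithm samples permutations as in the Alon–Roichman theorem [1] and its proof by matrix concentration [7]. The loops in Theorem 16 are crossed products, as in [4].

Section 2 fixes the terminology. Section 3 proves the linear bound, Section 4 gives the polynomial-time algorithm, and Section 5 contains the lower bounds.

## 2. Preliminaries

All ground sets are finite, and $[n]=\{1,\dots,n\}$ with $n\ge2$.

**Definition 1.** A *partial groupoid* is a set $G$ with a product defined on a subset of $G\times G$. It is a *groupoid* if all products are defined, and *cancellative* if no symbol occurs twice in a row or column of its table. A *quasigroup* is a cancellative groupoid, and a *loop* is a quasigroup with an identity. A *restriction* of a groupoid is obtained by declaring some products undefined.

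**Definition 2.** A *law* $\sigma$ is an equation $s=t$ between two terms built from variables by multiplication. It is *balanced* if each of its variables occurs exactly once on each side. It *follows from commutativity* if $s$ can be turned into $t$ by repeatedly interchanging the two factors of a subterm.

Associativity and the medial law $(xy)(zw)=(xz)(yw)$ are balanced and do not follow from commutativity.

**Definition 3.** For a partial groupoid $P$, let $p_\sigma(P)$ be the fraction of assignments to the variables for which both sides of $\sigma$ are defined and equal. For a groupoid $G$, let $\delta_\sigma(G)$ be the maximum of $p_\sigma(P)$ over its cancellative restrictions $P$.

For a quasigroup, $\delta_\sigma(G)=p_\sigma(G)$ is just the probability that the law holds.

An algorithm knows the ground set, may query products, and outputs a table. It *recovers an expected $\alpha$ fraction* if the expected number of correct entries is at least $\alpha n^2$. Query bounds hold in the worst case, and implicit constants may depend on $\sigma$.

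For real matrices, write $\langle M,M'\rangle=\operatorname{tr}(M^{\mathsf T}M')$. We use the operator norm $\|M\|$, the Frobenius norm $\|M\|_2$, and the Schatten norm $\|M\|_4=\|M^{\mathsf T}M\|_2^{1/2}$. The same notation applies to linear operators on a space of matrices.

Call an $n\times n$ matrix *substochastic* if it is nonnegative and all its row and column sums are at most 1. This class is closed under transposes, products and averages. Its members satisfy $\|M\|\le1$, $\|M\|_2\le\sqrt n$ and $0\le\operatorname{tr}M\le n$.

We need two standard facts. The first is von Neumann's minimax theorem, applied to algorithms as in [11].

**Fact 4.** *In a finite zero-sum game, suppose that for every mixed strategy of the opponent a player has a reply with expected payoff at least $c$. Then the player has a mixed strategy with expected payoff at least $c$ against every strategy of the opponent.*

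The second is a special case of the matrix Bernstein inequality.

**Fact 5** ([10, Theorem 6.1.1]). *If $P_1,\dots,P_\ell$ are independent, identically distributed $N\times N$ permutation matrices with mean $\Phi$, then*
$$\mathbb E\Big\|\frac1\ell\sum_iP_i-\Phi\Big\|\le\sqrt{\frac{2\ln(2N)}{\ell}}+\frac{2\ln(2N)}{3\ell}.$$

## 3. Learning with linearly many queries

We first consider four cancellative partial operations $B=(B_1,B_2,B_3,B_4)$ on $[n]$. Let $\delta(B)$ be the fraction of triples $(a,x,y)$ for which both sides of
$$B_1(a,B_2(x,y))=B_3(B_4(a,x),y)\tag{1}$$
are defined and equal. Our aim is to predict $B_3$. In view of Fact 4, we let $B$ be drawn from an arbitrary distribution known to the algorithm.

Represent a partial injection $f$ of $[n]$ by the matrix that sends $e_x$ to $e_{f(x)}$, or to $0$ if $f(x)$ is undefined. There are $2n$ *lines*, of two kinds, and each carries a pair $(U,V)$ of such matrices:

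- for *row* $a$, the matrix $U$ represents $B_1(a,\cdot)$ and $V$ represents $B_4(a,\cdot)$;
- for *column* $y$, the matrix $U$ represents $B_3(\cdot,y)$ and $V$ represents $B_2(\cdot,y)$.

By cancellativity, the matrices $U$ of the $n$ lines of one kind have disjoint supports. The same holds for the matrices $V$.

For pairs $z=(U_z,V_z)$ and $w=(U_w,V_w)$ of substochastic matrices, put
$$\lambda(z,w)=\frac1n\langle U_zV_w,\,U_wV_z\rangle=\frac1n\langle U_zV_wV_z^{\mathsf T},\,U_w\rangle.\tag{2}$$
Then $\lambda(z,w)=\lambda(w,z)$, and the average of $\lambda$ over all rows $z$ and columns $w$ is $\delta(B)$. By the Cauchy–Schwarz inequality,
$$|\lambda(z,w)-\lambda(z',w)|\le\frac{\|U_z-U_{z'}\|_2+\|V_z-V_{z'}\|_2}{\sqrt n}.\tag{3}$$

We now describe the queries. Fix a positive integer $\ell$, and let
$$\ell_j=2^j\ell,\qquad m_j=\lceil2^{-3j/2}n\rceil.$$
Let $J$ be the least even integer $J\ge0$ with $\ell_J\ge\sqrt n$. There are *levels* $0,\dots,J$. Even levels use rows and odd levels use columns.

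A *record* of level $j\ge1$ consists of a uniformly random line of the appropriate kind, $m_j$ independent uniform positions $x\in[n]$, and the values $Ue_x,Ve_x$ at those positions. A record of level $0$ consists of a uniformly random row and its entire matrices $U,V$. At level $j$ we take $N_j$ records, where $N_j$ is uniform on $\{\ell_j+1,\dots,2\ell_j\}$. All random choices are independent of each other and of $B$.

Let $D$ consist of the numbers $N_j$ and all the records. If $J>0$ then $\ell_J<4\sqrt n$, so the number of entries read is at most
$$4\ell n+\sum_{j=1}^J4\ell_jm_j=O(\ell n).\tag{4}$$

For a record $z$, we write $(U_z,V_z)$ for the full matrices of its line, most of whose entries may be unknown. Given a level $i$ and data $F$ that determine $N_i$, define an operator on matrices by
$$\Phi_{i,F}(M)=\frac1{N_i}\sum_{z\text{ of level }i}\mathbb E[U_z\mid F]\;M\;\mathbb E[V_z\mid F]^{\mathsf T}.$$
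It is determined by $F$ and preserves substochastic matrices. The next lemma shows that it has few large singular values.

**Lemma 6.** $\mathbb E\|\Phi_{i,F}\|_4^4\le n+3n^2/\ell_i^2$.

**Proof.** Write $N=N_i$, and use bars for expectations given $F$. The operator is the average of the tensor products $\bar U_z\otimes\bar V_z$, so
$$\|\Phi_{i,F}\|_4^4=\frac1{N^4}\sum_{a,b,c,d}\operatorname{tr}(\bar U_a^{\mathsf T}\bar U_b\bar U_c^{\mathsf T}\bar U_d)\,\operatorname{tr}(\bar V_a^{\mathsf T}\bar V_b\bar V_c^{\mathsf T}\bar V_d),$$
where the indices range over the records of level $i$. Both traces lie in $[0,n]$. Bounding the second by $n$ gives $\|\Phi_{i,F}\|_4^4\le n\|\bar W\|_4^4$, where $W=N^{-1}\sum_zU_z$. By Jensen's inequality, $\mathbb E\|\bar W\|_4^4\le\mathbb E\|W\|_4^4$.

Condition on $B$ and $N$. The matrices $U_z$ are then independent, and the entries of their common mean are at most $1/n$ by disjointness of supports. Expand $\|W\|_4^4$ as an average of $N^4$ traces $\operatorname{tr}(U_a^{\mathsf T}U_bU_c^{\mathsf T}U_d)$. If some index occurs exactly once, average over its matrix first. The entries of the cyclically ordered product of the other three factors sum to at most $n$, so the expected trace is at most 1. There are at most $3N^2$ other quadruples, each with trace at most $n$. Thus $\mathbb E\|W\|_4^4\le1+3n/\ell_i^2$. $\square$

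A few samples from a line determine its image under such an operator approximately.

**Lemma 7.** *Let $\Phi$ be an operator determined by data $F$. Choose a uniform line $w$ of a given kind and uniform positions $x_1,\dots,x_m$, independently of each other and of $(B,F)$. Suppose that the data $F'$ determine $F$, the positions, and the values $V_we_{x_1},\dots,V_we_{x_m}$. Then $\Delta=V_w-\mathbb E[V_w\mid F']$ satisfies*
$$\frac1n\,\mathbb E\,|\langle\Phi\Delta,U_w\rangle|\le\left(\frac{\mathbb E\|\Phi\|_4^4}{mn}\right)^{1/4}.$$

**Proof.** Put $\Psi=\Phi^{\mathsf T}\Phi$ and
$$\hat V=\frac nm\sum_{r=1}^mV_we_{x_r}e_{x_r}^{\mathsf T}.$$
Given $B,F,w$, this is an average of $m$ independent unbiased estimates of $V_w$. As $(w,x)$ ranges over its $n^2$ values, the nonzero matrices $V_we_xe_x^{\mathsf T}$ are distinct matrix units. Therefore
$$\mathbb E\|\Psi(V_w-\hat V)\|_2^2\le\frac{n^2}m\,\mathbb E\|\Psi(V_we_{x_1}e_{x_1}^{\mathsf T})\|_2^2\le\frac{\mathbb E\|\Psi\|_2^2}m=\frac{\mathbb E\|\Phi\|_4^4}m.$$
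Both $\Psi$ and $\hat V$ are determined by $F'$. Conditional expectation minimizes mean square error, so the same bound holds for $\mathbb E\|\Psi\Delta\|_2^2$. Since $\mathbb E\|\Delta\|_2^2\le n$,
$$\mathbb E\|\Phi\Delta\|_2^2=\mathbb E\langle\Delta,\Psi\Delta\rangle\le\big(n\,\mathbb E\|\Phi\|_4^4/m\big)^{1/2}.$$
Now use the Cauchy–Schwarz inequality and $\|U_w\|_2\le\sqrt n$. $\square$

Lemma 7 requires the line to be independent of the operator. We arrange this by withholding one record, which changes little because the numbers $N_j$ are random.

**Lemma 8.** *Let $i\ne k$ be levels. Obtain $D^-$ from $D$ by deleting the last record of level $k$ while retaining $N_k$. Condition on the numbers $N_j$ with $j\ne k$, and let $X$ be either matrix of a specified record of level $i$. Then*
$$\mathbb E\,\big\|\mathbb E[X\mid D]-\mathbb E[X\mid D^-]\big\|_2^2\le n/\ell_k.$$

**Proof.** Generate $2\ell_k$ records of level $k$ in advance, and include the first $N_k$ in $D$. Let $M_r$ be the expectation of $X$ given the other levels and the first $r$ of these records. This is a martingale, so
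$$\sum_r\mathbb E\|M_r-M_{r-1}\|_2^2\le\mathbb E\|X\|_2^2\le n.$$
The number $N_k$ is independent of $B$ and of all the generated records. Hence the difference in the statement is $M_{N_k}-M_{N_k-1}$. Average over the $\ell_k$ possible values of $N_k$. $\square$

From now on, write $\bar z=(\bar U_z,\bar V_z)$ for the expectation of $(U_z,V_z)$ given $D$. For a level $i$, let $w^*$ be the true pair of matrices of a fresh uniform line of the opposite kind. Define
$$b_i=\mathbb E\,\frac1{N_i}\sum_{z\text{ of level }i}\lambda(\bar z,w^*).$$
The rows of level $0$ are fully known, so $b_0=\mathbb E\,\delta(B)$. The main step is that almost all of this quantity survives to the last level.

**Lemma 9.** $b_J\ge\mathbb E\,\delta(B)-170/\sqrt\ell$.

**Proof.** Assume $J>0$. For adjacent levels $i,k$, in either order, let
$$c_{ik}=\mathbb E\,\frac1{N_iN_k}\sum_{z\text{ of level }i}\ \sum_{w\text{ of level }k}\lambda(\bar z,\bar w).$$
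Symmetry of $\lambda$ gives $c_{ik}=c_{ki}$. We claim that
$$|b_i-c_{ik}|\le7\cdot2^{-k/8}/\sqrt\ell.\tag{5}$$

The records of level $k$ are exchangeable given $N_k$. We may therefore replace the average over $w$ in $c_{ik}$ by its term for the last record $w$. Let $D^-$ omit that record, and put $\Phi=\Phi_{i,D^-}$.

In both $b_i$ and $c_{ik}$, replace each $\bar z$ by the expectation of $z$ given $D^-$. By (3) and Lemma 8, each quantity changes by at most $2/\sqrt{\ell_k}$. By (2), the new quantities are
$$b'=\frac1n\mathbb E\langle\Phi V_{w^*},U_{w^*}\rangle,\qquad c'=\frac1n\mathbb E\langle\Phi\bar V_w,\bar U_w\rangle.$$
The line of the record $w$ is uniform and independent of $(B,D^-)$, so we may replace $w^*$ by $w$ in $b'$. The matrix $\Phi\bar V_w$ is determined by $D$, so we may replace $\bar U_w$ by $U_w$ in $c'$. Thus
$$b'-c'=\frac1n\mathbb E\langle\Phi(V_w-\bar V_w),U_w\rangle.$$

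This vanishes if $k=0$. Otherwise, apply Lemma 7 with $F=D^-$ and $F'=D$, and then Lemma 6. As $\ell_k/2\le\ell_i<4\sqrt n$, we get
$$|b'-c'|\le\left(\frac{1+3n/\ell_i^2}{m_k}\right)^{1/4}\le\left(\frac{76\,n}{\ell_k^2m_k}\right)^{1/4}\le\frac{3\cdot2^{-k/8}}{\sqrt\ell}.$$
Adding $4/\sqrt{\ell_k}$ proves (5).

Use (5) for $(i,k)=(j,j+1)$ and for $(i,k)=(j+1,j)$. This gives $|b_{j+1}-b_j|\le14\cdot2^{-j/8}/\sqrt\ell$. The lemma follows because $14/(1-2^{-1/8})<170$. $\square$

**Lemma 10.** *For $0<\varepsilon<1$, there is a randomized algorithm that reads $O(n/\varepsilon^4)$ entries of $B_1,\dots,B_4$, at positions chosen in advance, and outputs a table. For every $B$, the output agrees with $B_3$ on at least $(\delta(B)-\varepsilon)n^2$ defined entries in expectation.*

**Proof.** First let $B$ have a known distribution. Collect $D$ with $\ell=\lceil(340/\varepsilon)^2\rceil$, and put $\Phi=\Phi_{J,D}$. Lemma 6 gives $\mathbb E\|\Phi\|_4^4\le4n$.

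For every column $y$, read $V_y$ at $m=\lceil64/\varepsilon^4\rceil$ fresh uniform positions. Let $\tilde V_y$ be the expectation of $V_y$ given $D$ and these samples. By (4), we have read $O(n/\varepsilon^4)$ entries.

The matrix $\Phi\tilde V_y$ is substochastic. Guess $B_3(p,y)=r$ with probability $(\Phi\tilde V_y)_{r,p}$, and assign any remaining probability arbitrarily. For a uniform column $w$, Lemmas 7 and 9 show that the expected fraction of correct guesses is at least
$$\frac1n\mathbb E\langle\Phi\tilde V_w,U_w\rangle\ge b_J-(4/m)^{1/4}\ge\mathbb E\,\delta(B)-\varepsilon.$$

Now consider a finite game in which the opponent chooses $B$. The player chooses a set of positions within the above budget and a function from answers to tables. The payoff is the fraction of correct guesses minus $\delta(B)$. We have found a reply with expected payoff at least $-\varepsilon$ to every distribution of $B$. Fact 4 completes the proof. $\square$

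To pass to other laws, consider a term in which no variable is repeated. Among any three of its variables, exactly one pair lies in a subterm that omits the third. Call it the *close pair* of the triple.

**Lemma 11.** *If a balanced law $s=t$ does not follow from commutativity, then some triple $\{a,x,y\}$ of variables has close pair $\{x,y\}$ in $s$ and close pair $\{a,x\}$ in $t$.*

**Proof.** A nonempty set $C$ is the variable set of a subterm if and only if $\{p,q\}$ is the close pair of $\{p,q,r\}$ for all distinct $p,q\in C$ and all $r\notin C$. Necessity is immediate. For sufficiency, assume $|C|\ge2$, take the smallest subterm containing $C$, and choose $p,q\in C$ from its two different factors. The condition then excludes every $r\notin C$ from this subterm.

If all close pairs agreed, the subterms of $s$ and $t$ would therefore have the same variable sets. The two terms would then differ only in the order of factors. $\square$

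**Theorem 12.** *Let $\sigma$ be a balanced law that does not follow from commutativity, and let $0<\varepsilon<1$. There is a randomized $O(n/\varepsilon^6)$-query algorithm that recovers an expected $\delta_\sigma(G)-\varepsilon$ fraction of the Cayley table of every groupoid $G$ of order $n$.*

**Proof.** Let $\sigma$ be $s=t$, and let $P$ be a cancellative restriction of $G$ with $p_\sigma(P)=\delta_\sigma(G)$. Suppose first that we can evaluate terms in $P$.

Take $a,x,y$ from Lemma 11, and give all other variables independent uniform values. Let $B_2(x,y)$ be the value of the smallest subterm of $s$ containing $x$ and $y$. Let $B_1(a,p)$ be the value of $s$ when that subterm is replaced by $p$. Define $B_4(a,x)$ and $B_3(p,y)$ from $t$ in the same way. Each argument occurs once in the relevant term, so these partial operations are cancellative. The law becomes (1), and hence $\mathbb E\,\delta(B)=p_\sigma(P)$.

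Apply Lemma 10 with $\varepsilon/2$. The operation $B_3$ has one of the forms
$$B_3(p,y)=\gamma(\alpha(p)\cdot\beta(y))\qquad\text{or}\qquad B_3(p,y)=\gamma(\beta(y)\cdot\alpha(p)),$$
where $\alpha,\beta,\gamma$ are partial injections given by terms. Determine them with $3n$ further evaluations. A correct guess $B_3(p,y)=r$ then gives the correct value $\gamma^{-1}(r)$ of a product in $G$, and different pairs $(p,y)$ give different cells. We thus recover an expected $\delta_\sigma(G)-\varepsilon/2$ fraction from $q=O(n/\varepsilon^4)$ evaluations of terms, all at assignments chosen in advance.

Since $P$ is unknown, perform these evaluations in $G$, at a cost of $O(1)$ queries each. Each value in $P$ either equals the value in $G$ or is undefined. Keeping the random choices fixed, try all $2^q$ patterns of undefined values, and use an arbitrary table for an inconsistent pattern. This yields at most $2^q$ candidate tables, including the one that access to $P$ would have produced.

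Finally, query $O(q/\varepsilon^2)$ fresh uniform cells, and output the candidate that agrees with the most answers. By Hoeffding's inequality and a union bound, the largest difference between empirical and true agreement has expectation at most $\varepsilon/4$. The selection therefore loses at most $\varepsilon/2$ in expectation. $\square$

The hypothesis on $\sigma$ cannot be dropped. A law that follows from commutativity has $\delta_\sigma=1$ on all Abelian loops, and $o(n^2)$ queries recover only an expected $o(1)$ fraction of some of them [4].

Theorem 12 also has a consequence that does not mention queries. For comparison, there are $n^{n^2}$ groupoids on $[n]$, and the cyclic groups among them already number at least $(n-1)!$.

**Corollary 13.** *For $\sigma$ and $\varepsilon$ as in Theorem 12, there is a family of $n^{O(n/\varepsilon^6)}$ tables such that every groupoid $G$ on $[n]$ agrees with one of them on at least $(\delta_\sigma(G)-\varepsilon)n^2$ cells.*

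**Proof.** Use Theorem 12 with $\varepsilon/2$, and draw $O(\varepsilon^{-2}n^2\log n)$ independent settings of the algorithm's randomness. By Hoeffding's inequality and a union bound, for some such choice the average recovered fraction is at least $\delta_\sigma(G)-\varepsilon$ for every $G$. Each setting has at most $n^{O(n/\varepsilon^6)}$ possible outputs. Take all these outputs. $\square$

## 4. Polynomial time and laws with repeated variables

**Definition 14.** A law $s=t$ is *spreading* if it has distinct variables $u,v,w$ with the following properties.

(i) Each of $u,v$ occurs exactly once on each side.

(ii) Let $s_u$ and $t_u$ be the largest subterms of $s$ and $t$ that contain $u$ but not $v$. Then $w$ occurs exactly once in $s_u$ and $t_u$ taken together.

Every law covered by Theorem 12 is spreading: take $(u,v,w)=(x,y,a)$ in Lemma 11. So are the left Bol, Moufang and left self-distributive laws
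$$w(v(wu))=(w(vw))u,\qquad(wu)(vw)=(w(uv))w,\qquad w(uv)=(wu)(wv),$$
and their mirror images. In each displayed law, $\{s_u,t_u\}=\{u,wu\}$.

**Theorem 15.** *Let $\sigma$ be a spreading law and $0<\varepsilon<1$. There is a randomized $O(\varepsilon^{-2}n\log n)$-query algorithm, running in time polynomial in $n$ and $1/\varepsilon$, that recovers an expected $p_\sigma(G)-\varepsilon$ fraction of the Cayley table of every quasigroup $G$ of order $n$.*

**Proof.** Let $T\in\mathbb R^{G^3}$ be the indicator vector of the triples $(x,y,xy)$, so that $\|T\|_2=n$. Fix an assignment $c$ to the variables other than $u,v$. Up to the order of the two factors on each side,
$$s=\gamma(\alpha(u)\cdot\beta(v)),\qquad t=\gamma'(\alpha'(u)\cdot\beta'(v)).$$
The six maps are permutations of $G$ and can be found with $O(n)$ queries. Let $P_c$ be the matrix of the permutation of $G^3$ given by
$$(\alpha(u),\beta(v),\gamma^{-1}(z))\longmapsto(\alpha'(u),\beta'(v),\gamma'^{-1}(z)).$$
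If the factors of $s$ or $t$ occur in the opposite order, interchange the first two coordinates of the source or target, respectively.

The source lies in the support of $T$ exactly when $s=z$, and the target does exactly when $t=z$. Hence $\Phi=\mathbb E_cP_c$ satisfies
$$\langle T,\Phi T\rangle=p_\sigma(G)\,n^2.\tag{6}$$
Each $P_cT$ has exactly one nonzero entry for each choice of the first two coordinates. Thus $(\Phi T)(x,y,\cdot)$ is a probability vector for all $x,y$.

Every entry of $\Phi$ is at most $1/n$. Indeed, sending a given triple to another given triple requires $\alpha^{-1}(p)=\alpha'^{-1}(p')$ for specified $p,p'$. Fix all of $c$ except $w$. One of $\alpha,\alpha'$ does not involve $w$ and so determines $u$. The other involves $w$ exactly once, so exactly one value of $w$ meets the requirement. Since the columns of $\Phi$ sum to 1, it follows that $\Phi$ belongs to the convex set $\mathcal K$ of matrices whose columns have Euclidean norm at most $n^{-1/2}$.

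Put $\eta=\varepsilon/5$. The algorithm has three steps.

1. Average $P_c$ over $O(\eta^{-2}\log n)$ independent assignments to obtain $\tilde\Phi$. By Fact 5, $\mathbb E\|\tilde\Phi-\Phi\|\le\eta$. Find $\hat\Phi\in\mathcal K$ that minimizes $\|\hat\Phi-\tilde\Phi\|$ to within $\eta$. Since $\Phi\in\mathcal K$, we have $\mathbb E\|\hat\Phi-\Phi\|\le3\eta$.

2. Query $m=\lceil n/\eta^2\rceil$ fresh uniform cells $(x_i,y_i)$, and put $\hat T=(n^2/m)\sum_ie_{(x_i,y_i,x_iy_i)}$.

3. For each $x,y$, let $g(x,y,\cdot)$ be the probability vector nearest to $(\hat\Phi\hat T)(x,y,\cdot)$. Draw the guess for $xy$ from it.

The estimate $\hat T$ is unbiased and independent of $\hat\Phi$. As $\hat\Phi\in\mathcal K$,
$$\mathbb E\|\hat\Phi(\hat T-T)\|_2^2\le\frac{n^4}m\cdot\frac1n\le\eta^2n^2.$$
Consequently $\mathbb E\|\hat\Phi\hat T-\Phi T\|_2\le4\eta n$. Step 3 projects onto a convex set containing $\Phi T$, so $\mathbb E\|g-\Phi T\|_2\le4\eta n$. By (6), the expected number of correct guesses is
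$$\mathbb E\langle T,g\rangle\ge(p_\sigma(G)-4\eta)n^2.$$

Step 1 minimizes a 1-Lipschitz convex function over a product of Euclidean balls of total diameter $2n$. Projected subgradient descent does this in polynomial time. The unused margin $\eta$ absorbs numerical rounding. $\square$

## 5. Hardness results

Each proof below analyzes deterministic algorithms on a random table. Averaging then gives a hard table for any randomized algorithm.

**Theorem 16.** *Let $\sigma$ be a law in which every variable occurs equally often on both sides. Fix an integer $k\ge2$, and let $n\to\infty$ through multiples of $k$. For every randomized $q$-query algorithm there is an Abelian loop $G$ of order $n$ with $p_\sigma(G)\ge1/k-o(1)$ on which the expected recovered fraction is at most*
$$\frac1k+\frac{2k^2q}{n^2}+o(1).$$

**Proof.** Let $N=n/k$. Choose a uniformly random symmetric function $f:\mathbb Z_N^2\to\mathbb Z_k$ with $f(0,\cdot)=0$. The product
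$$(h,i)(h',i')=(h+h',\ i+i'+f(h,h'))$$
makes $\mathbb Z_N\times\mathbb Z_k$ an Abelian loop. A query reveals $f$ at one unordered pair, which governs at most $2k^2$ cells. At most $2kn$ cells have $h=0$ or $h'=0$. Every other cell has $k$ equally likely values given the answers. So the stated bound on the recovered fraction holds on average over $f$.

It remains to show that $p_\sigma(G)\ge1/k-o(1)$ with probability $1-o(1)$, since we can then condition on this event. The law holds in Abelian groups. Hence it holds at an assignment in $G$ exactly when a certain integer combination of values of $f$ vanishes. This combination depends only on the first coordinates of the assignment. It is uniform on a subgroup of $\mathbb Z_k$, so $\mathbb E\,p_\sigma(G)\ge1/k$.

Each argument of $f$ that occurs is a nonzero linear form in the first coordinates, with bounded nonnegative integer coefficients. It takes any given value with probability $O(1/N)$. Two independent assignments therefore use disjoint sets of values of $f$, except with probability $O(1/N)$. Thus $p_\sigma(G)$ has variance $O(1/N)$, and Chebyshev's inequality applies. $\square$

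**Theorem 17.** *For every randomized $q$-query algorithm there is a cyclic group on $[n]$ on which the expected recovered fraction is at most $6q/n+O(1/n)$.*

**Proof.** We may assume $q\le n/6$. Define the group through a uniformly random bijection $\pi:[n]\to\mathbb Z_n$. At most $3q$ labels appear in queries or answers. Given the values of $\pi$ on these labels, its remaining values are uniformly permuted.

Let $x\ne y$ be labels that have not appeared, and let $z$ be the guess for $xy$. One of $x,y$, say $x$, differs from $z$. Given also $\pi(y)$ and $\pi(z)$, the value $\pi(x)$ is uniform on at least $n/2-2$ possibilities. So the guess is correct with probability $O(1/n)$. There are at most $6qn+n$ other cells. $\square$

**Theorem 18.** *Fix $r\ge1$, and let $n=2^{d+r}$ with $d\to\infty$. For every randomized $q$-query algorithm there is a loop of order $n$ satisfying the left Bol law on which the expected recovered fraction is at most*
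$$2^{-r}+\frac{2q}{d\,2^d}+o(1).$$

**Proof.** Choose independent uniform linear maps $A_x:\mathbb F_2^d\to\mathbb F_2^r$ for the nonzero $x\in\mathbb F_2^d$, and let $A_0=0$. The product
$$(x,i)(y,j)=(x+y,\ i+j+A_xy)$$
defines a loop. For $w=(x,i)$, $v=(y,j)$ and $u=(z,h)$, both $w(v(wu))$ and $(w(vw))u$ equal
$$\big(y+z,\ j+h+A_yx+A_yz+A_x(x+y)\big).$$
So the left Bol law holds.

A query reveals one value $A_xy$. At most $2q/d$ vectors $x$ receive more than $d/2$ queries. For every other nonzero $x$, the queried vectors $y$ span at most a $2^{-d/2}$ fraction of $\mathbb F_2^d$. Outside that span, $A_xy$ is uniform given the answers, so a guess succeeds with probability at most $2^{-r}$. $\square$

Theorems 12 and 15–18 together give the following thresholds, in which $\delta$ may be arbitrarily close to $1/k$.

**Corollary 19.** *Fix an integer $k\ge2$ and constants $0<\alpha<\delta<1/k<\alpha'\le1$. Consider the quasigroups $G$ of order $n$ with $p_\sigma(G)\ge\delta$.*

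(i) *If $\sigma$ is balanced and does not follow from commutativity, then recovering an expected $\alpha$ fraction has query complexity $\Theta(n)$.*

(ii) *If $\sigma$ is the left Bol law and $n$ ranges over powers of $2$, then recovering an expected $\alpha$ fraction has query complexity $\Theta(n\log n)$.*

(iii) *For each of these laws, if $n$ ranges over multiples of $k$, then recovering an expected $\alpha'$ fraction has query complexity $\Theta(n^2)$.*
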